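# Optimal Recovery from Silent Departures in Self-Healing Distributed Optimization with Independent Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how quickly distributed optimization can recover from an unannounced departure of agents when packets are also lost, independently with probability $p$. Suppose that agents leave in round $t$, that this changes the minimizer, and that $\lambda$ links lead from them to the strongly connected survivors. For nondecreasing $\theta$, recovery in $\theta(t)/\lambda+O(1)$ rounds is compatible with almost sure convergence of the intact network if and only if $\sum_t p^{\theta(t)}<\infty$. Necessity holds for every algorithm. For sector-bounded gradients, one self-healing single-Laplacian method attains the bound for all departures at once, on undirected graphs and on digraphs known to the agents. We also show that a continuous, deterministic, time-invariant method that converges under loss and heals from such a departure has unbounded states, however many variables it communicates.

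## I. Introduction

In this paper we consider distributed optimization over a network whose membership can change without notice. Agent $i$ holds a private objective $f_i$ on $\mathbb R^d$. When the set of active agents is $U$, each of them must drive its estimate $x_i$ to

$$x_U=\arg\min_x\sum_{i\in U}f_i(x).\tag{1}$$

Two faults are routine in sensor networks and robot swarms: packets are lost, and agents stop for good. A neighbor whose packets are being lost still belongs in (1), while one that has stopped does not. For a while, the two look the same.

Donato Ridgley, Freeman, and Lynch [1] introduced *self-healing* methods, which converge from arbitrary states, as a remedy for both faults. Their methods are *single-Laplacian*, meaning that each packet holds one vector. The price is an internal state that grows without bound, which they note can be avoided by sending two vectors. Lost packets are replaced by extrapolated values, and a forgetting factor discards a link after $q$ silent rounds. The sequel [2] gives convergence conditions under random loss for a fixed set of agents. Other loss-tolerant methods also keep the agents fixed [3], [4]. Work on changing membership has addressed random replacement of agents [5] and announced departures [6].

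The conflict between detecting a crash quickly and suspecting a live process is familiar from failure detectors, where growing timeouts are standard [7]–[9]. Logarithmic detection delays and the pooling of evidence from several streams come from quickest change detection [10], [11]. Series tests for long runs go back to Erdős and Révész [12]. We use all of these ideas.

Our contribution is the exact trade-off for optimization over a lossy network. A fixed forgetting factor destroys convergence, and a growing per-link timeout is slower than necessary by the size of the cut. We give a lower bound for arbitrary algorithms and a modification of the method of [1] that meets it up to an additive constant. We also show that, once both faults are present, sending more vectors does not restore internal stability for continuous, deterministic, time-invariant methods.

## II. Preliminaries and Main Results

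### A. Notation and terminology

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ agents, where $(i,j)\in\mathcal E$ means that $i$ can hear $j$. Superscripts index rounds. In each round, every active agent broadcasts a packet identifying its sender, listens, and computes an estimate. Local variables are stacked as rows and measured in the Frobenius norm, and operators are measured in the spectral norm. We write $\mathbf 1$ for the all-ones vector and $\Pi$ for the orthogonal projection onto it.

A nonempty set of agents is *admissible* if it induces a strongly connected subgraph. A *departure* is a pair of admissible sets $S\subsetneq U$. The members of $S$ are the *survivors*. The links from $U\setminus S$ into $S$ are the *cut links*, and $\lambda\ge1$ is their number.

In the *intact run*, exactly the agents of $U$ are active in all rounds $k\ge0$. In the *departure run at $t$*, those in $U\setminus S$ send nothing from round $t$ onward. All of these runs share the same initial state, loss indicators, and internal random choices.

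An algorithm *recovers in $h(t)+O(1)$ rounds* if, for all $\epsilon,\delta>0$, there is a constant $r$ with the following property. For all large $t$, with probability at least $1-\delta$, every survivor stays within $\epsilon$ of $x_S$ from round $t+h(t)+r$ onward.

### B. Assumptions

**(A1)** Every link in every round has a loss indicator, which is set with probability $p\in(0,1)$ independently of everything else. A receiver cannot distinguish a lost packet from one that was never sent.

**(A2)** For each admissible $U$, the minimizer $x_U$ is unique, and for all $i\in U$ and all $x$,

$$\big\|\nabla f_i(x)-\nabla f_i(x_U)-\bar m(x-x_U)\big\|\le\tfrac{L-m}{2}\|x-x_U\|.\tag{2}$$

Here $0<m\le L$, $\bar m=(L+m)/2$, and $\kappa=L/m$.

**(A3)** Each admissible $U$ has a balanced Laplacian $\mathcal L^U$, with nonnegative weights on the links within $U$, such that $\|I-\Pi-\mathcal L^U\|\le\sigma<1$. One of two cases holds.

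- *Undirected case:* all $\mathcal L^U$ are formed from fixed weights $a_{ij}=a_{ji}$. An agent need only know its own links and weights.
- *Directed case:* the agents know $\mathcal G$ and the matrices $\mathcal L^U$.

The agents also know $m$, $L$, $p$, and $\sigma$. The lower bounds use only (A1).

**Remark 1.** Condition (2) is the sector bound of [1]. It holds for $m$-strongly convex functions with $L$-Lipschitz gradients. Laplacians as in (A3) always exist: take a small multiple of a sum of directed cycles covering the links. In the undirected case, it suffices that the weights are positive and sum to at most $1/2$ at each agent.

### C. Results

For departures with $x_S\ne x_U$, we establish the following.

- **Recovery time:** if the intact run converges almost surely, any recovery time $h(t)$ satisfies $\sum_tp^{\lambda h(t)}<\infty$. If it converges linearly in mean square, $h(t)$ grows at least linearly in $t$ (Theorem 1).
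- **Internal instability:** if a continuous, deterministic, time-invariant method converges on $U$ and is self-healing on $S$, its state tends to infinity (Theorem 2).
- **Optimal algorithm:** under (A1)–(A3), for each nondecreasing $\theta$ with $\sum_tp^{\theta(t)}<\infty$, a single-Laplacian method converges almost surely from every state and recovers from every departure in $\theta(t)/\lambda+O(1)$ rounds (Theorem 3).

We first prove the lower bounds, then construct and analyze the algorithm.

## III. Limits of Self-Healing under Packet Loss

### A. Recovery time

Here the algorithm may be nonlinear, randomized, and time-varying. It may know the graph and use unlimited memory and packets of any size.

**Theorem 1.** *Assume (A1). Fix a departure, a survivor $i$, and $0<\epsilon<\|x_S-x_U\|$. Suppose there are integers $h(t)\ge0$ and a constant $\beta>0$ such that, for all large $t$, the departure run at $t$ satisfies*

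$$\Pr\big(\|x_i^{t+h(t)}-x_S\|\le\epsilon\big)\ge\beta.\tag{3}$$

*(a) If $x_i^k\to x_U$ almost surely in the intact run, then $\sum_tp^{\lambda h(t)}<\infty$.*

*(b) If $\mathbb E\|x_i^k-x_U\|^2\le C\rho^{2k}$ in the intact run, with $0<\rho<1$, then*

$$h(t)\ge\frac{2\ln(1/\rho)}{\lambda\ln(1/p)}\,t-O(1).$$

*Proof.* Let $R_t$ be the event in (3). Let $Q_t$ be the event that every cut link has a loss in each of the rounds $t,\dots,t+h(t)$. The departure run does not consult these indicators, so $R_t$ and $Q_t$ are independent.

On $Q_t$, the survivors behave identically in the two runs through round $t+h(t)$. Hence on $E_t=R_t\cap Q_t$, the intact run has error at least $\epsilon'=\|x_S-x_U\|-\epsilon$ in that round. In the intact run, therefore,

$$\mathbb E\|x_i^{t+h(t)}-x_U\|^2\ge\epsilon'^2\Pr(R_t)\,p^{\lambda(h(t)+1)}.\tag{4}$$

In case (b) the left side is at most $C\rho^{2t}$, which gives the claim.

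For (a), discard the finitely many $t$ for which (3) fails, and suppose that $\Sigma_N=\sum_{t\le N}\Pr(Q_t)$ diverges. Take $s<t$. If the windows of $Q_s$ and $Q_t$ are disjoint, these events are independent. Otherwise the window of $Q_s$ contains the rounds $s,\dots,t-1$, so $\Pr(Q_s\cap Q_t)\le p^{\lambda(t-s)}\Pr(Q_t)$. It follows that

$$\sum_{s,t\le N}\Pr(E_s\cap E_t)\le\Sigma_N^2+\frac{2\Sigma_N}{1-p^\lambda},\qquad\sum_{t\le N}\Pr(E_t)\ge\beta\Sigma_N.$$

The Kochen–Stone lemma [13] states that, when $\sum_t\Pr(E_t)=\infty$,

$$\Pr(E_t\text{ infinitely often})\ge\limsup_{N\to\infty}\frac{\big(\sum_{t\le N}\Pr(E_t)\big)^2}{\sum_{s,t\le N}\Pr(E_s\cap E_t)}.$$

Thus errors of size $\epsilon'$ recur forever with probability at least $\beta^2$, contradicting convergence. ∎

**Remark 2.** A farewell message does not remove the bound. If it is broadcast for $\ell$ rounds, all copies on the cut are lost with probability $p^{\lambda\ell}$. An algorithm whose failure probability is at most some $\delta<p^{\lambda\ell}$ must satisfy (3) conditionally on that event.

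**Remark 3.** Algorithm 2 of [1] fails with or without its forgetting factor. Without it, the steady state is unaffected by losses, including permanent ones, so survivors that start there report $x_U$ forever.

Now fix a forgetting factor $q$, with cleared links contributing nothing to the Laplacian term $v_i$. That algorithm has $x_i=w_i-v_i$ and

$$w_i^{k+1}=(1-\zeta)w_i^k+\zeta x_i^k-\alpha\nabla f_i(x_i^k).$$

Assume (A2), $\alpha>0$, $0<\zeta<2$, and $\nabla f_i(x_U)\ne0$. If $x_i^k\to x_U$, then $v_i^k\to-(\alpha/\zeta)\nabla f_i(x_U)\neq0$. Almost surely, however, all links into $i$ are silent for more than $q$ rounds infinitely often, and then $v_i=0$. So convergence has probability zero.

### B. Internal stability

Now let the algorithm be deterministic and time-invariant, with the survivors' joint state $\xi$ ranging over a closed set $X\subseteq\mathbb R^N$. Integer coordinates are allowed. When nothing arrives from outside $S$, each pattern of deliveries inside $S$ defines a map from $\xi$ to the next state and the estimates. Packet sizes remain unrestricted.

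**Theorem 2.** *Assume (A1). Fix a departure with $x_S\ne x_U$ and a survivor $i$.*

*(a) Suppose these maps are continuous, and that $S$ running alone has $x_i^k\to x_S$ almost surely from every $\xi\in X$. If $x_i^k\to x_U$ almost surely in the intact run, then $\|\xi^k\|\to\infty$ almost surely in that run.*

*(b) Without assuming continuity, suppose that $S$ running alone has*

$$\mathbb E\|x_i^k-x_S\|^2\le C(1+\|\xi\|)^2\rho^{2k}$$

*from every $\xi\in X$, where $0<\rho<1$. If $\mathbb E\|x_i^k-x_U\|^2\le C\rho^{2k}$ in the intact run, then there is $c>0$ such that, almost surely in that run, $\|\xi^k\|>e^{ck}$ for all large $k$.*

*Proof.* Put $\epsilon=\frac12\|x_S-x_U\|$.

(a) Let $K$ be the intersection of $X$ with a closed ball. For each $\xi\in K$, some finite sequence of delivery patterns inside $S$, with the cut silent, produces $\|x_i-x_S\|<\epsilon$. By continuity, the same sequence works near $\xi$. By compactness, finitely many sequences cover $K$. Hence there is $\delta>0$ such that, whenever $\xi^k\in K$, the intact run follows a suitable sequence with conditional probability at least $\delta$.

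Let $F_j$ be the event that $\|x_i^k-x_U\|>\epsilon$ for some $k\ge j$. At every visit to $K$ after round $j$, the conditional probability of $F_j$ is at least $\delta$. By Lévy's zero–one law, infinitely many visits almost surely imply every $F_j$. Convergence therefore allows only finitely many visits, whatever the radius of the ball.

(b) Take $h(t)=\lceil ct/\ln(1/\rho)\rceil+h_0$, where $4C\rho^{2h_0}\le\epsilon^2/2$. Markov's inequality gives $\Pr(R_t)\ge\frac12\Pr(\|\xi^t\|\le e^{ct})$. By (4),

$$\Pr(\|\xi^t\|\le e^{ct})\le2C\epsilon^{-2}\rho^{2t}p^{-\lambda(h(t)+1)}.$$

For small $c$ this is summable, and the Borel–Cantelli lemma applies. ∎

Thus mean-square linear convergence of the form in (b) rules out the merely linear state growth of [1].

## IV. Synthesis of an Algorithm with Optimal Recovery Time

### A. Holding differences

We start from Algorithm 2 of [1], with its parameter $\delta$ set to zero. Its extrapolation rule then amounts to holding the difference $g_{ij}=y_i-y_j$ until the next packet from $j$ arrives. We choose

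$$\eta=\frac{(1-p)(1-\sigma)}{100},\qquad\zeta=\frac{\eta(1-\sigma)}{20\kappa},\qquad\rho=1-\frac{\zeta}{2\kappa}.\tag{5}$$

Let $\theta_0\ge0$ be nondecreasing with $\sum_kp^{\theta_0(k)}<\infty$. Define

$$\theta(k)=\min_{0\le s\le k}\Big(\min\{\theta_0(s),\,2\log_{1/p}(s+1)\}+k-s\Big),$$

and set $\theta(k)=\theta(0)$ for $k<0$. Then $\theta\le\theta_0$. Bounding $p^{\theta(k)}$ by a sum over $s$ shows that $\sum_{k\ge0}p^{\theta(k)}<\infty$. Moreover,

$$0\le\theta(k+1)-\theta(k)\le1,\qquad\theta(k)=\Theta(\ln k).\tag{6}$$

The lower bound in (6) holds because monotonicity and summability give $kp^{\theta(k)}\to0$. We may therefore assume (6) throughout.

### B. Pooling silences

One link needs $\theta$ silent rounds to produce an event of probability $p^\theta$, whereas $\lambda$ links need only $\theta/\lambda$. The agents therefore tell each other about unusually long silences.

Agent $i$ keeps a positive integer clock $c_i$, a silence counter $b_{ij}\ge0$ for each incoming link, and a finite table $\mathcal R_i$ of *reports*. A report $(e,B,A)$ held in round $k$, with integers $B,A\ge0$, asserts that link $e$ delivered a packet in round $k-B-1$ and none in rounds $k-B,\dots,k-A-1$. It is *active* if

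$$B-A\ge\sqrt{\ln c_i}\qquad\text{and}\qquad B\le\ln^2c_i.$$

Agent $i$ *drops* the link $(i,j)$ for the current round if either test succeeds:

- **(T1)** $b_{ij}\ge\theta(c_i-b_{ij})$.
- **(T2)** Some $F\subseteq\mathcal R_i$ containing $((i,j),b_{ij},0)$ satisfies $|F|(B_F-A_F)\ge\theta(c_i-B_F)$, where $B_F$ is the least $B$ and $A_F$ the greatest $A$ in $F$.

Dropping a link erases nothing. In the undirected case, agent $i$ uses the weight $\hat a_{ij}=0$ on dropped links and $\hat a_{ij}=a_{ij}$ on the others.

In the directed case the weights must be rebalanced. In every round, each agent issues the list of its dropped incoming links, with age zero. Agents keep and rebroadcast the youngest list from each origin, adding one to all ages every round. Agent $i$ deletes the listed links from $\mathcal G$ and finds the set $T$ of agents that can still reach it, itself included. It takes $\hat a_{ij}$ from $\mathcal L^T$, or uses zero weights if $T$ is not admissible.

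> **Algorithm 1** (one round at agent $i$; the initial state is arbitrary)
>
> 1. **Detection.** Insert $((i,j),b_{ij},0)$ into $\mathcal R_i$ for each incoming link. Delete inactive reports, then keep for each link one report of least $A$. Apply (T1) and (T2), and choose the weights $\hat a_{ij}$.
> 2. **Communication.** Broadcast $y_i$ and $\mathcal R_i$. If the packet from $j$ arrives, set $g_{ij}\leftarrow y_i-y_j$ and $b_{ij}\leftarrow0$, and add its reports to $\mathcal R_i$. Otherwise increment $b_{ij}$.
> 3. **Estimate.** Set $v_i=\sum_j\hat a_{ij}g_{ij}$ and $x_i=w_i-v_i$.
> 4. **State update.** Set $w_i\leftarrow w_i-\zeta(\nabla f_i(x_i)/\bar m+v_i)$ and $y_i\leftarrow y_i+\eta x_i$. Increment $c_i$, and increment $A$ and $B$ in every report.

Any report that descends from an initial table, or from a counter that was never reset, has $B\ge k$ in round $k$. Reports with $B<k$ are therefore true, and for large $k$ so are all active reports.

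We say that agent $i$ is *set to $U$* in a round if its weights are those of $\mathcal L^U$.

## V. Convergence and Recovery

### A. Convergence with fixed weights

Fix an admissible $U$, write $\mathcal L=\mathcal L^U$, and let $\nabla F$ stack the local gradients. Put

$$v^\star=-\nabla F(\mathbf 1x_U)/\bar m,\qquad w^\star=\mathbf 1x_U+v^\star.$$

Since $\mathbf 1^\top v^\star=0$, there is $y^\star$ with $\mathcal Ly^\star=v^\star$. Let $g_{ij}^\star=y_i^\star-y_j^\star$.

For $T\subseteq U$, let $z_{U,T}$ be the largest of the following quantities at the start of a round:

- $\|w_i-w_i^\star\|$ for $i\in T$;
- $\|y_i-y_j-g_{ij}^\star\|$ for $i,j\in T$;
- $\|g_{ij}-g_{ij}^\star\|$ for links $(i,j)$ with $i\in T$ and $j\in U$.

Abbreviate $z_U=z_{U,U}$.

**Lemma 1.** *Assume (A1)–(A3). If the agents of $U$ are active and set to $U$ in every round, then*

$$\mathbb E\|x^k-\mathbf 1x_U\|^2+\mathbb E(z_U^k)^2\le C\rho^{2k}(z_U^0)^2,$$

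*where $C$ does not depend on the initial state.*

*Proof.* Put $\gamma=1-\sigma$. By (A3), $\|\mathcal L\|\le2$, so the weights $a_{ij}$ in each row of $\mathcal L$ sum to at most $2$. On the complement of $\mathbf 1$, the operator $I-\eta\mathcal L$ has norm at most $1-\eta\gamma$.

Let $\tilde x=x-\mathbf 1x_U$, $\tilde w=w-w^\star$, and

$$\phi=\big(\nabla F(x)-\nabla F(\mathbf 1x_U)\big)/\bar m-\tilde x.$$

By (2), $\|\phi\|\le(1-1/\kappa)\|\tilde x\|$. Define $\nu=\mathcal Ly-v$ and $s=(I-\Pi)\tilde w-\mathcal L(y-y^\star)$. Then $\tilde x=\Pi\tilde w+s+\nu$, and the updates give

$$\tilde w^{k+1}=(1-\zeta)\tilde w^k-\zeta\phi^k,\tag{7}$$

$$s^{k+1}=(I-\eta\mathcal L)s^k-\zeta(I-\Pi)(\tilde w^k+\phi^k)-\eta\mathcal L\nu^k.\tag{8}$$

We have $\nu_i^k=\sum_ja_{ij}e_{ij}^k$, where $e_{ij}^k=y_i^k-y_j^k-g_{ij}$ after the deliveries of round $k$. Let $\chi_{ij}^{k,\tau}$ indicate that link $(i,j)$ lost its packets in all the rounds $k-\tau+1,\dots,k$. Then

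$$e_{ij}^k=\eta\sum_{\tau=1}^k\chi_{ij}^{k,\tau}(x_i^{k-\tau}-x_j^{k-\tau})+\chi_{ij}^{k,k+1}(y_i^0-y_j^0-g_{ij}^0).\tag{9}$$

The indicator $\chi_{ij}^{k,\tau}$ has mean $p^\tau$ and is independent of $x^{k-\tau}$. Balance gives $\sum_{i,j}a_{ij}\|x_i-x_j\|^2\le4\|(I-\Pi)x\|^2$. By Cauchy–Schwarz, the term with index $\tau$ contributes to $\nu^k$ a vector whose mean square is at most

$$8\eta^2p^\tau\,\mathbb E\|(I-\Pi)x^{k-\tau}\|^2.$$

For a fixed horizon $K$, write $|u|=\max_{k\le K}\rho^{-k}(\mathbb E\|u^k\|^2)^{1/2}$. This is finite because there are finitely many loss patterns. Let $c$ denote any constant multiple of $z_U^0$ that does not depend on $K$.

Since $\rho\ge p^{1/4}$, we have $\sqrt8\sum_{\tau\ge1}(\sqrt p/\rho)^\tau\le12/(1-p)$. By (5),

$$|\nu|\le0.12\gamma(|s|+|\nu|)+c,\qquad\text{hence}\qquad|\nu|\le\tfrac\gamma7|s|+c.$$

A recursion that contracts by the factor $1-a$ has gain at most $1/(a-(1-\rho))$ in this norm. Thus (7) gives

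$$|\tilde w|\le\frac{1-1/\kappa}{1-1/(2\kappa)}|\tilde x|+c\le\Big(1-\frac1{2\kappa}\Big)|\tilde x|+c.$$

Since $1-\rho\le\eta\gamma/40$, equation (8) gives

$$\tfrac{39}{40}|s|\le\frac{|\tilde x|}{10\kappa}+\tfrac27|s|+c,\qquad\text{hence}\qquad|s|\le\frac{|\tilde x|}{6\kappa}+c.$$

Combining these bounds,

$$|\tilde x|\le|\tilde w|+|s|+|\nu|\le\Big(1-\frac1{4\kappa}\Big)|\tilde x|+c.$$

So $|\tilde x|$, $|\tilde w|$, and $|s|$ are at most $c$, uniformly in $K$. The inequality $\|\mathcal Lu\|\ge\gamma\|(I-\Pi)u\|$ then bounds the differences of $y-y^\star$, and (9) bounds the deviations of the $g_{ij}$. ∎

### B. Detection

**Lemma 2.** *Assume (A1) and (A3), and fix any initial state.*

*(a) In the intact run, almost surely all agents of $U$ are set to $U$ in all large rounds.*

*(b) Fix a departure and put $h=\lceil\theta(t)/\lambda\rceil$. For each $\delta>0$ there is $r$ such that, for all large $t$, the following holds with probability at least $1-\delta$. The survivors are set to $U$ in rounds $t,\dots,t+h-r$, and to $S$ from round $t+h+r$ onward.*

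*Proof.* We first determine which links are dropped, which settles the undirected case.

A *long silence at $k_0$* occurs if some nonempty set $F$ of links has losses throughout the $\lceil\theta(k_0)/|F|\rceil$ rounds starting at $k_0$. Its probability is at most $2^{|\mathcal E|}p^{\theta(k_0)}$, which is summable.

(a) A link from outside $U$ has $b_{ij}\ge k$, so its threshold in (T1) is at most $\theta(c_i^0)$. For large $k$ it is dropped, and all active reports are true and concern links inside $U$.

If a link inside $U$ is then dropped, there is a long silence at $k-b_{ij}$ or at $k-B_F$, because $c_i\ge k$. These starting rounds tend to infinity with $k$, almost surely. By Borel–Cantelli, such drops occur only finitely often.

(b) Say that one agent *reaches* another in a time interval if a chain of deliveries, in increasing rounds of that interval, leads from the first to the second. Within an active admissible set, a given pair fails to do so in $\ell$ rounds with probability at most

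$$\big(1-(1-p)^n\big)^{\lfloor\ell/n\rfloor}.\tag{10}$$

Take $r$ even with $r\ge2\max_ic_i^0$, and consider four events.

1. All cut links have counters below $r/2$ at the start of round $t$.
2. For every $\mu\ge r$, all survivors reach each other in the $\lfloor\mu/2\rfloor$ rounds preceding round $t+h+\mu$.
3. No link has $\lceil\sqrt{\ln t}\,\rceil$ consecutive losses within $2\ln^2t$ rounds of $t$.
4. There is no long silence at any $k_0\ge t$.

For large $r$, the first two fail with small probability, uniformly in large $t$. The failure probabilities of the last two tend to zero as $t\to\infty$. Assume all four hold and that $t$ is large. Links from outside $U$ are dropped as in (a).

*Active reports.* For $t\le k\le t+2\ln^2t$, any active report is true and describes a silence that event 3 forbids to consist of losses alone. That silence includes a round $\ge t$, and the sender has departed. The report was issued after round $t$, hence by a survivor, so it concerns a cut link. By event 1,

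$$k-t\le B<k-t+r/2.\tag{11}$$

The counters of the cut links satisfy (11) for all $k\ge t$.

*Links inside $S$ are not dropped.* For $t\le k\le t+2\ln^2t$, their counters are below $\sqrt{\ln t}$, so both tests fail by (6). In later rounds $\ln^2c_i<k-t$, so every active report concerns a link inside $S$ that has delivered since round $t$. By event 3, each link inside $S$ has also delivered since round $t$. A drop would therefore contradict event 4.

*Cut links are not dropped early.* Let $t\le k\le t+h-r$. By (11), the left side of either test is at most

$$\lambda(h-1-r/2)<\theta(t)-r/2.$$

The right side is at least $\theta(t-r/2)\ge\theta(t)-r/2$.

*Cut links are dropped on time.* Let $k=t+h+\mu$ with $\mu\ge r$. For counters and reports satisfying (11), the right side of either test is at most

$$\theta(t+c_i^0)\le\theta(t)+r/2.$$

If $k-t$ is at least $\theta(t)+r/2$, then (T1) succeeds. Otherwise $k-t=O(\ln t)$. Since $h=\Theta(\ln t)$, every report on a cut link issued from round $t+h$ onward is active at all survivors through round $k$. By event 2, each survivor holds a report with $A\le\mu/2$ on each cut link. For this set $F$,

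$$|F|(B_F-A_F)\ge\lambda(h+\mu/2)\ge\theta(t)+r/2,$$

so (T2) succeeds.

*The directed case.* Let $T\ni i$ be admissible. If the lists that $i$ holds from members of $T$ name exactly their links from outside $T$, then $i$ is set to $T$, whatever its other lists say. Also, a list of age less than $k$ in round $k$ is genuine. Part (a) follows because correct lists are eventually issued forever and almost surely reach everyone.

For (b), with probability tending to one, the lists issued in rounds $t-r,\dots,t-1$ are correct for $U$, by (a). By (10), with probability close to one for large $r$, all agents of $U$ reach each other in those rounds, and all survivors reach each other in rounds $t+h+r,\dots,t+h+2r-1$. The conclusion follows with $2r$ in place of $r$. ∎

### C. Optimal recovery

**Theorem 3.** *Assume (A1)–(A3), and let $\theta\ge0$ be nondecreasing with $\sum_kp^{\theta(k)}<\infty$. From every initial state, Algorithm 1 has the following properties.*

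*(a) For every admissible $U$ and every $\rho_1\in(\rho,1)$, the intact run satisfies $\rho_1^{-k}\|x^k-\mathbf 1x_U\|\to0$ almost surely.*

*(b) It recovers from every departure in $\theta(t)/\lambda+O(1)$ rounds. The constant may depend on the problem data and the initial state.*

*(c) In the undirected case, the probability that any packet in round $k$ of the intact run carries a report tends to zero.*

*Proof.* (a) For each $k_0$, consider a copy of the run whose agents are set to $U$ from round $k_0$ onward. Apply Lemma 1 conditionally on the state in round $k_0$. Markov's inequality and Borel–Cantelli show that, in this copy,

$$\rho_1^{-k}\big(\|x^k-\mathbf 1x_U\|+z_U^k\big)\to0\quad\text{almost surely.}\tag{12}$$

By Lemma 2(a), the actual run almost surely coincides with one of these countably many copies. Hence it also satisfies (12).

(b) Take $h$ and $r$ from Lemma 2(b). By (12), $z_U^t\le\rho_1^t$ with probability tending to one. We work on the intersection of this event with that of the lemma, and divide the recovery into three phases.

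Until round $t+h-r$, the survivors are set to $U$ and hold their differences on the cut. Write $z=z_{U,S}$. In each such round,

$$\|v_i-v_i^\star\|\le2z,\qquad\|x_i-x_U\|\le3z.$$

Equation (7) holds row by row. Together with the update of $y$, it shows that $z$ at most triples. Since $h=O(\ln t)$, we obtain $z^{t+h-r}\le3^h\rho_1^t\le1$ for large $t$.

In the next $2r$ rounds, the weights may be any of finitely many choices. Let $Z$ be the largest norm among the survivors' $w_i$, their $g_{ij}$, and their differences $y_i-y_j$. At the start of this phase $Z$ is bounded independently of $t$, because the $g_{ij}$ with $j\notin U$ never change. By (2), each round gives $Z^{k+1}\le C'(1+Z^k)$ for a constant $C'$. Thus in round $k_1=t+h+r$ we have $z_S^{k_1}\le C_r$, with $C_r$ independent of $t$.

From round $k_1$ onward, the run coincides with a copy that is set to $S$. Apply Lemma 1 to that copy, conditionally on the state in round $k_1$. The probability that $z_S^{k_1}\le C_r$ and that the copy's error exceeds $\epsilon$ in some round $k\ge k_1+r'$ is at most

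$$\frac{C\,C_r^2\,\rho^{2r'}}{\epsilon^2(1-\rho^2)}.$$

This is below $\delta$ for a constant $r'$. The total failure probability is at most $3\delta$ for large $t$, and $\delta$ is arbitrary.

(c) For large $k$, an active report requires $\lceil\sqrt{\ln k}\,\rceil$ consecutive losses on some link within the last $2\ln^2k$ rounds. This has probability $O(p^{\sqrt{\ln k}}\ln^2k)$, which tends to zero. ∎

Part (a) holds from every state, so it also applies after agents join, objectives change, or memory is corrupted, provided the active set is then admissible and (A2) holds.

Theorems 1(a) and 3 together give the criterion in the abstract. When $x_S\ne x_U$, a recovery time of

$$\frac{\ln t+a\ln\ln t}{\lambda\ln(1/p)}+O(1)$$

is compatible with almost sure convergence exactly when $a>1$. In the seven-agent example of [1], with $p=0.3$, a single departure has $\lambda=3$ and the leading term is about $0.28\ln t$. Test (T1) alone would wait three times as long.

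## VI. Summary and Future Work

Under independent packet loss, we characterized the nondecreasing recovery times from silent departures that are compatible with almost sure convergence. A single-Laplacian method attains them on undirected graphs and on known digraphs. On undirected graphs it needs no knowledge of the topology beyond each agent's own links and the bound $\sigma$, and its extra communication vanishes over time. For continuous, deterministic, time-invariant methods, tolerating both faults forces unbounded states, regardless of packet size.

Several questions remain. Our recovery guarantee is asymptotic in the departure time, and the rate in (5) is conservative. Algorithm 1 converges linearly almost surely, but by Theorem 1(b) it cannot do so in mean square when some departure changes the minimizer. We have not constructed a method that matches that second lower bound. It would also be useful to remove the knowledge of the graph in the directed case and to treat correlated losses.
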